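\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{{\bf 1}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cT}{{\cal T}}
\newcommand{\PT}{{\cal P}_{\cal T}}
\newcommand{\sT}{{\sf T}}
\newcommand{\sQ}{{\sf Q}}
\newcommand{\oD}{\overline D}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\range}{range}

\title{Minimum Volume Embedding Converges Globally and Returns\\
the Exact Dimension from Sampled Noisy Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimum Volume Embedding (MVE) learns a configuration of points from incomplete noisy distances. Its objective is nonconvex, and the sequence of semidefinite programs that minimizes it has been regarded as a local method. We prove that it is a global method. Suppose that $n$ points in $\R^r$ have bounded leverage and that $m\ge Cn\log n$ of their distances are sampled uniformly. If the penalty parameter lies between constant multiples of the effective noise level and of the smallest principal variance, then the MVE objective has only one critical point. This point has embedding dimension exactly $r$, and the iteration converges to it linearly from every start. The same holds for the iterated model of Ding and Qi. With their recommended parameter the limit is the global minimizer of the squared stress, and its mean squared error under Gaussian noise is $(1+o(1))\sigma^2rn/m$. We find the sharp threshold, with its constant, at which the dimension drops to $r$. In the same regime Maximum Variance Unfolding never returns dimension $r$, and nuclear norm minimization does so only with an error larger by a factor of order $\log n$. For the recommended parameter, global convergence and error bounds are also proved under the $k$-nearest neighbor and unit ball rules.
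\end{abstract}

\section{Introduction}

The aim of this paper is to determine what Minimum Volume Embedding and its relatives compute. These methods penalize the variance outside the leading $r$ principal directions of an embedding. The penalty is concave, so three things are in doubt: whether the output depends on the starting point, whether it is really $r$-dimensional, and how close it is to the true configuration. We settle all three under uniform sampling, and for one member of the family under neighborhood sampling as well. The next three subsections describe the methods and the earlier results. The contributions and the notation follow.

\subsection{Distance Learning by Sequences of Convex Problems}

The most direct way to embed noisy distances in $\R^r$ is to fit their squares by least squares, that is, to minimize the squared stress. This problem is NP-hard \cite{Saxe}, and it can have spurious local minima even when all distances are known exactly \cite{CMRB}. Semidefinite Programming (SDP) models drop the constraint on the dimension. Maximum Variance Unfolding (MVU) \cite{WS} then rewards the total variance, whereas nuclear norm minimization penalizes it. Shaw and Jebara \cite{SJ} proposed MVE, which rewards the leading $r$ eigenvalues of the Gram matrix and penalizes the others. They alternate between an SDP and an eigendecomposition, and they show that the objective improves monotonically.

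Ding and Qi \cite{DQ} placed one step of MVE in a family of convex models over Euclidean Distance Matrices (EDMs). A parameter $\rho_2$ interpolates between nuclear norm minimization ($\rho_2=0$) and MVE ($\rho_2=2$). Under uniform sampling they obtained a mean squared error bound of order $rn\log n/m$, with a constant that does not vanish with the noise. They recommended $\rho_2=1$ because it gives a better upper bound than $0$ or $2$. On five network data sets their model put all the variance in two dimensions, while MVU put between $20.6\%$ and $91.8\%$ there. Their theory covers a single step and does not address the dimension of the output. They described it as a partial explanation of MVE, and they asked for error bounds under the $k$-nearest neighbor ($k$-NN) rule.

\subsection{Guarantees for Embedding Methods}

The convex models are now fairly well understood. Consistency and rates for MVU on manifolds isometric to a convex set are proved in \cite{AP,AJP}. Trace minimization is analyzed in \cite{JM} under the unit ball rule with bounded noise, and in \cite{TL} under uniform sampling without noise.

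For nonconvex models, \cite{GTK} proves local convergence of reweighted least squares, and \cite{SCT} analyzes a suitably initialized Riemannian gradient method. The minimizers of the squared stress are shown in \cite{AV} to be stable on lateration graphs, with no claim that they can be computed. For complete exact data, the landscape of the squared stress becomes benign when the dimension is relaxed \cite{CMRB,Cr}. We know of no global guarantee for MVE, and of no theorem on the dimension of its output when the data are noisy.

\subsection{Nonconvex Penalties in Low-Rank Matrix Estimation}

The penalty with $\rho_2=1$ also underlies convex iteration \cite{Da}, the majorized penalty method \cite{GS,QY} and the truncated nuclear norm \cite{Hu}. It is closely related to the rank correction of \cite{MPS}. In sparse regression, concave penalties lead to an oracle estimator after a few convex steps \cite{FXZ}, and they can have a unique stationary point \cite{LW}. Those results rest on restricted strong convexity. For sampled entries of a general low-rank matrix that property holds only up to an additive error, which is too weak to give uniqueness.

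The closest analysis is that of Chen, Chi, Fan, Ma and Yan \cite{CCFMY}. They study the nuclear norm estimator in ordinary matrix completion by constructing a low-rank candidate and checking the optimality conditions. We follow that plan, and we use the leave-one-out device of \cite{MWCC,CCFMY}. Their conditions involve the condition number of the unknown matrix. Ours do not.

\subsection{Main Contributions}

\begin{itemize}
\item[(i)] {\bf Global convergence to an $r$-dimensional solution.}
For every $\rho_2\in[0,2]$, and in particular for MVE, the objective has a single critical point. Its embedding dimension is $r$, and the iteration converges to it linearly from every start (Theorem~\ref{thm:main}). For configurations of bounded leverage this needs $O(n\log n)$ distances, the order at which the sampling graph becomes connected. The data may carry both a systematic non-Euclidean distortion and random noise. Two facts about EDMs drive the proof. The zero diagonal yields a restricted isometry with no additive error, valid against EDMs of every dimension (Lemma~\ref{lem:rip}). A maximum principle shows that the reward in MVE does not push the configuration out of $\R^r$ (Lemma~\ref{lem:max}).

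\item[(ii)] {\bf Exact errors and a sharp threshold.}
We bound the error of every single entry, and we bound the mean squared error without a logarithm (Theorem~\ref{thm:error}). For Gaussian noise we compute that error asymptotically and, for $\rho_2=1$, locate the penalty at which the dimension drops to $r$ (Theorem~\ref{thm:sharp}). Among MVU and the models with fixed $\rho_2\in[0,2]$, only $\rho_2=1$ gives both dimension $r$ and an error of order $\sigma^2rn/m$.

\item[(iii)] {\bf Neighborhood sampling.}
For $\rho_2=1$, global convergence and error bounds hold under the $k$-NN and unit ball rules, also on nonconvex domains (Theorem~\ref{thm:local}). Here the effective noise level must be below a fixed power of the neighborhood radius.
\end{itemize}

\subsection{Organization and Notation}

Section~\ref{sec:back} fixes the setting and Section~\ref{sec:model} describes the models. Section~\ref{sec:unif} treats uniform sampling, Section~\ref{sec:par} the choice of parameters, and Section~\ref{sec:local} the neighborhood rules. Section~\ref{sec:concl} concludes. The proofs are in the appendices.

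{\bf Notation.} The Frobenius norm of a matrix and the Euclidean norm of a vector are written $\|\cdot\|$. The spectral norm is $\|\cdot\|_2$, the largest absolute entry is $\|\cdot\|_\infty$, and $\circ$ is the entrywise product. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are in decreasing order. The rows of matrices $X,U,V$ are the vectors $x_i,u_i,v_i$. We write $\one$ for the vector of ones and $J=I-\one\one^T/n$. A matrix is \emph{hollow} if it is symmetric with zero diagonal.

\section{Background}\label{sec:back}

\subsection{Distance Matrices and Laplacians}

For symmetric $K$ and $S$ put
\[
\cD(K)_{ij}=K_{ii}+K_{jj}-2K_{ij},\qquad \cL(S)=\Diag(S\one)-S .
\]
Then
\begin{equation}\label{eq:adj}
\ip{S}{\cD(K)}=2\ip{\cL(S)}{K},\qquad \|\cL(S)\|_2\le2\max_i\sum_j|S_{ij}|,\qquad \cL(\one\one^T)=nJ .
\end{equation}
Every hollow $D$ equals $\cD(K)$ for $K=-\frac12JDJ$, and $\|K\|\le\frac12\|D\|$. The matrix $D$ is an EDM, that is, a matrix of squared distances between points, exactly when $K\succeq0$. We then call $K$ its Gram matrix and the rank of $K$ its (embedding) dimension. An EDM and its Gram matrix always carry the same decorations.

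The unknown EDM $\oD$ has dimension $r\ge1$. Write $\overline K=X\Sigma X^T$, where $X^TX=nI_r$, $X^T\one=0$ and $\Sigma$ is diagonal. Let
\[
U=[\one\ \ X],\qquad \Pi=UU^T/n,\qquad \mu=\max_i\|u_i\|^2,\qquad \omega=\lambda_r(\overline K)/n .
\]
Thus $\omega$ is the smallest principal variance of the configuration. The \emph{leverage} $\mu\ge r+1$ is one plus the largest squared Mahalanobis distance of a point from the centroid. It is invariant under affine maps, and it stays bounded for samples from a fixed nondegenerate distribution with compact support.

A \emph{polynomial constant} is a number $\mu^c$ with $c$ absolute. The symbols $\lesssim$ and $O(\cdot)$ hide polynomial constants. Since $\mu\ge2$, these absorb absolute constants.

The first order deformations of $\oD$ within dimension $r$ form the space
\[
\cT=\{\sT(V):V\in\R^{n\times r}\},\qquad \sT(V)_{ij}=2\ip{x_i-x_j}{v_i-v_j}=\cD(XV^T+VX^T)_{ij}.
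\]
It has dimension $rn-r(r+1)/2$. We write $\PT$ for the orthogonal projection onto it.

\subsection{Sampling Rules and Noise}

Let $\Omega_0$ be the set of observed pairs. Under the \emph{uniform sampling rule} each pair belongs to $\Omega_0$ independently with probability $p$. We put $m=pn^2/2$, which is essentially the expected sample size. The $k$-NN and unit ball rules are treated in Section~\ref{sec:local}. Let $A$ be the hollow matrix with entries $1/p$ on the observed pairs and $0$ elsewhere, and put
\[
\ip{S}{S'}_A=\sum_{i,j}A_{ij}S_{ij}S'_{ij},\qquad \|S\|_A^2=\ip SS_A,\qquad B=A-\one\one^T .
\]

On $\Omega_0$ we observe $Y=\oD+\Xi$, where $\Xi$ is hollow. Its entries $\xi_{ij}$, $i<j$, are independent of each other and of $\Omega_0$. For some $h\ge0$ and $\sigma>0$ they satisfy
\begin{equation}\label{eq:noise}
|\E\xi_{ij}|\le h,\qquad \E|\xi_{ij}|^q\le\tfrac12\,q!\,\sigma^q\quad(q=2,3,\dots).
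\end{equation}
The means are otherwise arbitrary, so $\E Y$ need not be Euclidean. The model of \cite{DQ} adds centered sub-Gaussian noise of variance $\eta^2$ to the unsquared distances. It satisfies \eqref{eq:noise} with $\sigma$ of order $\eta\|\oD\|_\infty^{1/2}+\eta^2$ and $h=\eta^2$, or with $h=0$ if $\eta^2$ is subtracted from the squared data. We set
\[
\varepsilon=\sqrt{\frac{2\log n}{np}}=\sqrt{\frac{n\log n}{m}},\qquad \theta=\sigma\varepsilon+h,
\]
and we call $\theta$ the effective noise level.

\section{A Family of Models for Distance Learning}\label{sec:model}

\subsection{Model Description}

For $\alpha\in\R$ and $\beta\ge0$, consider the minimization over all EDMs of
\begin{equation}\label{eq:F}
F(D)=\frac12\|D-Y\|_A^2+2n\Big(\alpha\Tr K-\beta\sum_{i=1}^r\lambda_i(K)\Big).
\end{equation}
The slack form of MVU is the case $\alpha<0=\beta$. Nuclear norm minimization is $\alpha>0=\beta$. The slack form of MVE is $\beta=2\alpha>0$.

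By a \emph{projector} we mean an orthogonal projector $P$ of rank $r$ with $P\one=0$. It is \emph{leading} for $K$ if $\ip PK=\sum_{i\le r}\lambda_i(K)$. For each projector, the function
\begin{equation}\label{eq:FP}
F_P(D)=\frac12\|D-Y\|_A^2+2n\ip{\alpha J-\beta P}{K}
\end{equation}
is convex. After division by $n^2$ it is the objective of \cite{DQ}, with $\rho_1=\alpha/n$ and $\rho_2=\beta/\alpha$. The iteration of \cite{SJ} starts from any projector $P^0$ and repeats
\begin{equation}\label{eq:iter}
D^{t}\in\mathop{\rm argmin}_{D\ {\rm EDM}}F_{P^{t-1}}(D),\qquad P^t\ \text{ leading for }K^t,\qquad t=1,2,\dots
\end{equation}
An EDM $D$ is a \emph{critical point} if it minimizes $F_P$ for some projector $P$ that is leading for its own Gram matrix. For such a projector $F\le F_P$, with equality at $D$. Hence every local minimizer of $F$ is critical.

\subsection{Model Interpretation}

Put $\gamma=\alpha-\beta$. On EDMs of dimension at most $r$,
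\begin{equation}\label{eq:restricted}
F(D)=\tfrac12\|D-Y\|_A^2+\gamma\ip{\one\one^T}{D}.
\end{equation}
So $\gamma$ contracts or inflates the configuration, as observed in \cite{ZWY} for the trace penalty. For $\gamma=0$, \eqref{eq:restricted} is the squared stress. When $\gamma$ is held fixed, $\beta$ is the price of using more than $r$ dimensions. Indeed, by \eqref{eq:adj}, $D$ minimizes $F_P$ if and only if
\begin{equation}\label{eq:kkt}
Z:=\cL(S)+n\beta(J-P)\succeq0\quad\text{and}\quad ZK=0,\qquad\text{where }S=A\circ(D-Y)+\gamma\one\one^T.
\end{equation}
If the price is too low, the extra dimensions are used to fit noise. If it is very high, \eqref{eq:kkt} makes every $r$-dimensional stationary configuration of \eqref{eq:restricted} critical, including the spurious ones. The following criterion will show that there is a wide range in between.

\begin{proposition}\label{prop:contract}
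Let $\wh D$ be a critical point of dimension $r$, and let $\kappa>0$. Suppose that $\|D-\wh D\|_A^2\ge\kappa\|D-\wh D\|^2$ for every EDM $D$. Then $F$ and all $F_P$ attain their minima, and every run of \eqref{eq:iter} satisfies
\[
\|D^1-\wh D\|\le\frac{\sqrt{2r}\,n\beta}{\kappa},\qquad
\|D^{t+1}-\wh D\|\le\frac{n\beta}{\kappa\lambda_r(\wh K)}\,\|D^t-\wh D\| .
\]
If $n\beta<\kappa\lambda_r(\wh K)$, then $\wh D$ is the only critical point and is the global minimizer of $F$.
\end{proposition}

The difficulty lies in the hypotheses. A critical point of dimension $r$ has to exist. The inequality has to hold at this point, which depends on the data, and against competitors of any size and dimension.

\section{Global Convergence and Error Bounds Under Uniform Sampling}\label{sec:unif}

We use the following case of the sub-exponential matrix Bernstein inequality \cite[Theorem 6.2]{Tr}. The centered variables below have $q$-th absolute moments at most $\frac12q!\,(4s^2/p)(2s/p)^{q-2}$.

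\begin{lemma}\label{lem:bern}
Let $\psi_{ij}$, $i<j$, be independent of each other and of $A$, with $\E|\psi_{ij}|^q\le\frac12q!\,s^q$ for $q\ge2$. Let $C_{ij}$ be fixed symmetric matrices of order at most $n^4$, with $\|C_{ij}\|_2\le1$ and $\|\sum C_{ij}^2\|_2\le n$. If $\varepsilon\le1$, then with probability at least $1-n^{-10}$,
\[
\Big\|\sum_{i<j}\big(A_{ij}\psi_{ij}-\E A_{ij}\psi_{ij}\big)C_{ij}\Big\|_2\le c\,sn\varepsilon,
\]
where $c$ is an absolute constant.
\end{lemma}

This covers the centered matrix itself and its Laplacian. By dilation it also covers sums along one row with bounded vectors as coefficients.

Entry sampling is not a restricted isometry on low-rank matrices. Our first main step shows that it is one on differences of EDMs, provided one of the two is well spread. If the coordinate vectors of $\wh D$ and $\one$ lie in a subspace, then $\wh D-D$ is hollow and positive semidefinite on the orthogonal complement of that subspace, for every EDM $D$. The lemma is deterministic, so the subspace may depend on the data.

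\begin{lemma}\label{lem:rip}
Let $U$ be any matrix with $U^TU=nI$, $\one\in\range(U)$ and $\|u_i\|^2\le\mu$ for all $i$. Suppose that for some $0<\delta\le1$,
\begin{equation}\label{eq:design}
\|B\|_2\le\delta n,\qquad \max_i\Big\|\sum_jB_{ij}u_ju_j^T\Big\|_2\le\delta n .
\end{equation}
Then every hollow $\Delta$ that is positive semidefinite on $\range(U)^\perp$ satisfies
\[
\big|\,\|\Delta\|_A^2-\|\Delta\|^2\big|\le40\mu\sqrt\delta\,\|\Delta\|^2 .
\]
\end{lemma}

The second step concerns the term $\gamma\ip{\one\one^T}{D}$. In MVE, $|\gamma|$ is of the same order as $\beta$. Its effect on the matrix $Z$ in \eqref{eq:kkt} is therefore not a small perturbation, and we need to know it precisely.

\begin{lemma}\label{lem:max}
Let $N=\PT(\one\one^T)$, $M=\one\one^T-N$ and $\chi=\|N\|^2/n^2$. Then
\begin{equation}\label{eq:max}
\frac n\mu(I-\Pi)\preceq\cL(M)\preceq n(I-\Pi),\qquad \frac r{2\mu}\le\chi\le1-\frac1\mu .
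\end{equation}
Moreover, $N=\sT(V^*)$ for a matrix $V^*$ such that $\max_i\|v_i^*\|\lesssim1$, $\one^TV^*=0$ and $X^TV^*$ is symmetric.
\end{lemma}

With these lemmas we construct the candidate solution.

\begin{proposition}\label{prop:cand}
Fix $\gamma\in\R$, and put $\tau=\theta+|\gamma|$ and $\tau'=\theta+|\gamma|(\varepsilon+|\gamma|/\omega)$. There is a polynomial constant $C_1$ with the following property. If $\varepsilon+\tau/\omega\le1/C_1$, then with probability at least $1-n^{-5}$ there is an EDM $\wh D$ of dimension $r$ for which, with $\wh S=A\circ(\wh D-Y)+\gamma\one\one^T$ and $R=A\circ\Xi-\gamma\one\one^T$:
\begin{itemize}
\item[(a)] $\cL(\wh S)\wh K=0$, $\ \lambda_r(\wh K)\ge n\omega/2$, and $\|\Pi z\|\le\|z\|/2$ whenever $z\perp\one$ and $\wh Kz=0$;
\item[(b)] $\|\cL(\wh S)-\gamma\cL(M)\|_2\lesssim n\tau'$;
\item[(c)] $\frac12\|D-\wh D\|^2\le\|D-\wh D\|_A^2\le2\|D-\wh D\|^2$ for every EDM $D$;
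\item[(d)] $\|\wh D-\oD\|_\infty\lesssim\tau$ and $\|\wh D-\oD-\PT R\|\lesssim(\sqrt\varepsilon+\tau/\omega)\|\PT R\|$.
\end{itemize}
\end{proposition}

Part (b) and Lemma~\ref{lem:max} allow us to verify \eqref{eq:kkt}. Proposition~\ref{prop:contract} then gives the main result.

\begin{theorem}\label{thm:main}
There is a polynomial constant $C_0$ with the following property. Suppose that
\begin{equation}\label{eq:window}
m\ge C_0^2\,n\log n,\qquad C_0\theta\le\alpha\le\omega/C_0,\qquad 0\le\beta\le2\alpha .
\end{equation}
Then the following hold on an event ${\cal E}$ of probability at least $1-n^{-5}$.
\begin{itemize}
\item[(i)] The function $F$ has exactly one critical point $\wh D$. It is the global minimizer, and its dimension is exactly $r$.
\item[(ii)] For every starting projector and every $t\ge1$,
\[
\frac1n\|D^t-\wh D\|\le\sqrt r\,\omega\Big(\frac{4\beta}{\omega}\Big)^t,\qquad\text{where }\frac{4\beta}{\omega}\le\frac13 .
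\]
For $t\ge2+\log n$, the iterate $D^t$ itself has dimension exactly $r$.
\item[(iii)] If $\beta=\alpha$, then $\wh D$ is the unique minimizer of the squared stress $\sum_{(i,j)\in\Omega_0}(D_{ij}-Y_{ij})^2$ among EDMs of dimension at most $r$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:error}
Under the conditions of Theorem~\ref{thm:main}, on ${\cal E}$ we have $\|\wh D-\oD\|_\infty\lesssim\theta+|\alpha-\beta|$. Furthermore,
\[
\E\Big[\frac{\|\wh D-\oD\|^2}{n^2}\,;\,{\cal E}\Big]\le2\Big(\frac{\sigma^2rn}{m}+(h+|\alpha-\beta|)^2\Big).
\]
\end{theorem}

The range for $\alpha$ in \eqref{eq:window} is nonempty as soon as $\theta\le\omega/C_0^2$. This permits a systematic distortion that is a fixed fraction of $\omega$. It also permits random noise up to a fixed fraction of $\omega\sqrt{m/(n\log n)}$, which for large $m$ can far exceed the squared distances themselves. When $h=0$, the lower end of the range has the order that \cite{DQ} proposes for $n\rho_1$. No initial estimator is needed, and neither $\|\oD\|_\infty$ nor $\lambda_1(\overline K)/\lambda_r(\overline K)$ enters the conditions.

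\section{Choice of the Model Parameters}\label{sec:par}

To compare the models we need lower bounds as well as upper bounds. In this section $n\to\infty$ with $r$ fixed, $\mu$ bounded and $\omega=1$. The noise is $N(0,\sigma^2)$, so that $\theta=\sigma\sqrt{n\log n/m}$. We assume that
\[
\frac{m}{n\log n}\to\infty,\qquad \theta\to0,\qquad \alpha\to0,\qquad \beta\to0 .
\]
We also assume that $\min_i\|x_i\|\to\ell$ and that, for each $t>\ell$, the fraction of points with $\|x_i\|\le t$ stays bounded away from zero. For samples from a fixed compactly supported distribution, $\ell$ is the Mahalanobis distance from the mean to the support.

Call the model \emph{exact} if $F$ has a critical point of dimension at most $r$. In the language of \cite{DQ}, this means an EDM score of $100\%$.

\begin{theorem}\label{thm:sharp}
Each of the following statements holds with probability tending to one.
\begin{itemize}
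\item[(i)] If the model is exact, then $F$ has only one critical point $\wh D$, every run of \eqref{eq:iter} converges to it, and
\begin{equation}\label{eq:risk}
\frac{\|\wh D-\oD\|^2}{n^2}=(1+o(1))\Big(\frac{\sigma^2rn}{m}+\chi(\alpha-\beta)^2\Big).
\end{equation}
\item[(ii)] Let $\alpha=\beta=c\,\theta$ with $c\ge0$ fixed. The model is exact if $c>(1+\ell^2)^{-1/2}$, and it is not exact if $c<(1+\ell^2)^{-1/2}$.
\item[(iii)] The model is not exact if $\alpha\le c_0\theta$ and $\beta\le2\max\{\alpha,0\}$. Here $c_0>0$ depends only on the bound for $\mu$.
\end{itemize}
\end{theorem}

The first term in \eqref{eq:risk} is the error of least squares in a linear model with $rn$ parameters and $m$ observations. By (iii), MVU is never exact in this regime. A model with fixed $\rho_2\in[0,2]$ is exact only if $\alpha>c_0\theta$. The second term in \eqref{eq:risk} is then at least
\[
\chi c_0^2(1-\rho_2)^2\,\frac{\sigma^2n\log n}{m}.
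\]
Hence, for exact models, the logarithm in the bound of \cite{DQ} is unavoidable when $\rho_2\ne1$, and it is absent when $\rho_2=1$. This justifies their recommendation in terms of the actual error.

\section{The $k$-NN and Unit Ball Rules}\label{sec:local}

Now let $\Omega_0$ be a fixed graph. It may depend on the true points, but not on the noise. We take $A$ to be its adjacency matrix and set $p=1$, so that $\theta=\sigma\sqrt{2\log n/n}+h$.

Let $\Lambda\ge1$. Call a set $I'$ of indices \emph{solid} if $\sum_{j\in I'}u_ju_j^T\succeq(n/\Lambda)I$. Call the graph \emph{$\Lambda$-patched} if its vertices are covered by solid cliques $I_1,\dots,I_L$, with $L\le\Lambda$, such that each $I_s$ with $s\ge2$ meets an earlier clique in a solid set. In this section, polynomial constants are powers of $\mu\Lambda$.

For example, let the domain be a finite union of unit grid cubes connected through their facets. Draw the points independently from a density that is bounded above and away from zero on it. Join points at distance at most $\varrho\le1$, or join each point to its $k$ nearest neighbors and put $\varrho=(k/n)^{1/r}$. If $n\varrho^r\ge C\log n$, the graph is $C\varrho^{-r-2}$-patched with high probability, where $C$ depends on the distribution.

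To see this, divide the domain into cells whose side is a small multiple of $\varrho$, and divide each cell into $3^r$ subcells. By the Chernoff bound, every subcell holds between one half and twice its expected number of points. Hence any two adjacent cells form a clique. An affine function with a unit coefficient vector has modulus at least $c\varrho$ throughout some subcell of each cell, so the cells are solid. Take for $I_1,I_2,\dots$ the pairs of cells given by the edges of a spanning tree, in breadth-first order.

The next lemma replaces Lemma~\ref{lem:rip}. The sum of projectors over cliques in its proof is the type of stress matrix used in \cite{JM}.

\begin{lemma}\label{lem:patch}
If the graph is $\Lambda$-patched, then $\|\Delta\|\lesssim\|\Delta\|_A$ for every hollow $\Delta$ that is positive semidefinite on $\range(U)^\perp$.
\end{lemma}

Let $T^\circ$ minimize $\|T-\Xi\|_A$ over $T\in\cT$. This is the error of an oracle that is told the affine space $\oD+\cT$ and applies linear least squares.

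\begin{theorem}\label{thm:local}
Let the graph be $\Lambda$-patched. There is a polynomial constant $C_0$ such that, if $C_0\theta\le\alpha=\beta\le\omega/C_0$, the following hold on an event ${\cal E}$ of probability at least $1-n^{-5}$. Statements (i) and (iii) of Theorem~\ref{thm:main} are true. Every run of \eqref{eq:iter} satisfies $\|D^t-\wh D\|\le2^{-t}n\omega$. Finally,
\[
\|\wh D-\oD\|_\infty\lesssim\theta,\qquad \|\wh D-\oD-T^\circ\|\lesssim\frac\theta\omega\|T^\circ\|,
\]
and
\[
\E\Big[\frac1{|\Omega_0|}\sum_{(i,j)\in\Omega_0}(\wh D_{ij}-\oD_{ij})^2\,;\,{\cal E}\Big]\le2\Big(\frac{\sigma^2rn}{|\Omega_0|}+h^2\Big).
\]
\end{theorem}

\section{Conclusions}\label{sec:concl}

Under uniform sampling, the nonconvexity of MVE is harmless over a wide range of penalties. The iteration forgets its starting point, reaches the global optimum and removes the extra dimensions exactly. For the member of the family recommended by Ding and Qi, a few convex problems therefore solve least squares multidimensional scaling to global optimality, with the error of a linear oracle.

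Some questions remain. We have not optimized the powers of $\mu$, so the sample size has the optimal order only for bounded leverage. Under the neighborhood rules the admissible noise decays as a power of the radius, and that power is not optimized either. Theorem~\ref{thm:local} also requires $\beta=\alpha$. Extending it to $\beta=2\alpha$ would need a counterpart of Lemma~\ref{lem:max} for neighborhood graphs, which we expect to depend on the shape of the domain.

\appendix

\section{Proof of Proposition~\ref{prop:contract}}

By hypothesis the quadratic term of $F$ and $F_P$ grows quadratically on the closed cone of EDMs. The penalties grow at most linearly, so the minima are attained.

The only leading projector for $\wh K$ is the projector $\wh P$ onto its range. Let $D^+$ minimize $F_P$. Adding the variational inequalities for $D^+$ and $\wh D$ gives
\[
\kappa\|D^+-\wh D\|^2\le\|D^+-\wh D\|_A^2\le2n\beta\ip{P-\wh P}{K^+-\wh K}\le n\beta\|P-\wh P\|\,\|D^+-\wh D\| .
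\]
Since $\|P-\wh P\|\le\sqrt{2r}$, the first bound follows. If $P$ is leading for the Gram matrix $K$ of an EDM $D$, then, as in \cite{VCLR},
\[
\tfrac12\lambda_r(\wh K)\|P-\wh P\|^2=\lambda_r(\wh K)\ip{\wh P}{I-P}\le\ip{\wh K}{\wh P-P}\le\ip{K-\wh K}{P-\wh P}.
\]
Hence
\begin{equation}\label{eq:DK}
\|P-\wh P\|\le\|D-\wh D\|/\lambda_r(\wh K),
\end{equation}
which gives the second bound. At a critical point $D$ we may take $D^+=D$, so $D=\wh D$ if $n\beta<\kappa\lambda_r(\wh K)$. A global minimizer exists and is critical, so it equals $\wh D$. \qed

\section{Proof of Lemma~\ref{lem:rip}}

For vectors $f_i,g_j$ in a Hilbert space we have
\begin{equation}\label{eq:mix}
\Big|\sum_{i,j}B_{ij}\ip{f_i}{g_j}\Big|\le\delta n\Big(\sum_i\|f_i\|^2\Big)^{1/2}\Big(\sum_j\|g_j\|^2\Big)^{1/2}.
\end{equation}
Applying this to tensor products is a familiar step in matrix completion; see \cite{BJ}. Since $\one\in\range(U)$, the second condition in \eqref{eq:design} gives $\sum_jA_{ij}\le2n$, and hence $\sum_j|B_{ij}|\le3n$.

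With $\Pi=UU^T/n$, write
\begin{equation}\label{eq:split}
\Delta=UV^T+VU^T+W,\qquad V=\tfrac1n(I-\tfrac12\Pi)\Delta U,\qquad W=(I-\Pi)\Delta(I-\Pi)\succeq0 .
\end{equation}
Let $W_{ij}=\ip{w_i}{w_j}$, $b_{ij}=\ip{u_i}{v_j}$ and $t_i=\|v_i\|$. Normalize $\|\Delta\|=1$, so that $n\sum t_i^2\le1$. The zero diagonal of $\Delta$ gives the key estimate
\[
\|w_i\|^2=-2\ip{u_i}{v_i}\le2\sqrt\mu\,t_i .
\]
By symmetry of $B$,
\[
\|\Delta\|_A^2-\|\Delta\|^2=\sum_{i,j}B_{ij}\big(2b_{ij}^2+2b_{ij}b_{ji}+W_{ij}^2+4b_{ij}W_{ij}\big).
\]
The second condition in \eqref{eq:design} gives $|\sum B_{ij}b_{ij}^2|\le\delta$. We have $b_{ij}b_{ji}=\ip{u_i\otimes v_i}{v_j\otimes u_j}$ and $W_{ij}^2=\ip{w_i\otimes w_i}{w_j\otimes w_j}$. So \eqref{eq:mix} gives $|\sum B_{ij}b_{ij}b_{ji}|\le\mu\delta$ and $|\sum B_{ij}W_{ij}^2|\le4\mu\delta$.

In the last sum only indices $j$ with $t_j>0$ contribute. For these put
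\[
c_{ij}=\min\Big\{1,\frac{t_i}{\delta t_j}\Big\}=\ip{f_i}{g_j},\qquad f_i=1_{[0,t_i/\delta]},\quad g_j=t_j^{-1}1_{[0,t_j]}\quad\text{in }L^2(\R).
\]
Then $c_{ij}b_{ij}W_{ij}=\ip{f_i\otimes u_i\otimes w_i}{g_j\otimes v_j\otimes w_j}$. The two tensors have squared norms at most $2\mu^{3/2}t_i^2/\delta$ and $2\mu^{1/2}t_j^2$. By \eqref{eq:mix},
\[
\Big|\sum B_{ij}c_{ij}b_{ij}W_{ij}\Big|\le2\mu\sqrt\delta .
\]
If $c_{ij}<1$, then $t_i<\delta t_j$, and so $|b_{ij}W_{ij}|\le\sqrt\mu\,t_j\cdot2\sqrt{\mu t_it_j}\le2\mu\sqrt\delta\,t_j^2$. Therefore
\[
\Big|\sum B_{ij}(1-c_{ij})b_{ij}W_{ij}\Big|\le6\mu\sqrt\delta .
\]
The total is at most $2\delta+6\mu\delta+32\mu\sqrt\delta\le40\mu\sqrt\delta$. \qed

\section{Proof of Lemma~\ref{lem:max}}

The matrix $\Psi_{ij}=\ip{u_i}{u_j}^2/(n\|u_i\|^2)$ is nonnegative, and its rows sum to one. Let $f_i=\|u_i\|^{-2}\in[1/\mu,1]$, and put
\[
\varphi=\sum_{t\ge0}2^{-t-1}\Psi^tf .
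\]
Each $\varphi_i$ is a convex combination of the $f_j$, so $1/\mu\le\varphi_i\le1$. Also $2\varphi-\Psi\varphi=f$. With $\Upsilon=n\Diag(\varphi)$, define
\[
M'=\Pi\Upsilon+\Upsilon\Pi-\Pi\Upsilon\Pi,\qquad N'=\one\one^T-M' .
\]
Then $M'_{ii}=\|u_i\|^2(2\varphi-\Psi\varphi)_i=1$, so $N'$ is hollow. Since $J\Pi=XX^T/n$,
\[
-\tfrac12JN'J=X(V^*)^T+V^*X^T,\qquad V^*:=\tfrac12\Big(J-\frac{XX^T}{2n}\Big)\Diag(\varphi)X .
\]
Thus $N'=\sT(V^*)$, and $V^*$ has the stated properties.

From $\Pi\one=\one$ we get $M'\one=n\varphi$. Hence
\[
\cL(M')=\Upsilon-M'=(I-\Pi)\Upsilon(I-\Pi).
\]
In particular $\cL(M')X=0$, so $M'\perp\cT$ by \eqref{eq:adj}. Therefore $N'=N$ and $M'=M$, which proves the first part of \eqref{eq:max}.

Next, $\chi=\ip{N}{\one\one^T}/n^2=1-\frac1n\sum\varphi_i\le1-1/\mu$. Finally, the matrix $T=\sT(X/2)$ has entries $\|x_i-x_j\|^2\in[0,4\mu]$ with sum $2rn^2$. So $\|N\|^2\ge\ip{\one\one^T}{T}^2/\|T\|^2\ge rn^2/(2\mu)$. \qed

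\section{Proof of Proposition~\ref{prop:cand}}\label{app:cand}

Rescale so that $\omega=1$. Then $\Gamma:=\Sigma^{-1}\preceq I$, and $\tau'\le\tau$. We apply Lemma~\ref{lem:bern} at most $10n$ times, which accounts for the probability. It first shows that \eqref{eq:design} holds with $\delta=O(\varepsilon)$. Hence $\sum_jA_{ij}\le2n$. Lemma~\ref{lem:rip} and polarization give
\begin{equation}\label{eq:tan}
|\ip T{T'}_A-\ip T{T'}|\lesssim\sqrt\varepsilon\,\|T\|\,\|T'\|\qquad(T,T'\in\cT).
\end{equation}

\paragraph{Step 1: coordinates.}
For $V\in\R^{n\times r}$, the points $\Sigma^{1/2}(x_i+\Gamma v_i)$ have the EDM $\oD+E(V)$, where
\[
E(V)=\sT(V)+\sQ(V,V),\qquad \sQ(V,V')_{ij}=(v_i-v_j)^T\Gamma(v'_i-v'_j).
\]
From the bound on the row sums of $A$ and from \eqref{eq:adj},
\begin{equation}\label{eq:Q}
\begin{gathered}
\|\sQ(V,V')\|+\|\sQ(V,V')\|_A\lesssim\sqrt n\,\|V'\|\max_i\|v_i\|,\\
|\ip S{\sQ(V,V')}|\le2\|\cL(S)\|_2\|V\|\,\|V'\| .
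\end{gathered}
\end{equation}
To remove rigid motions we use $G(V)=\|X^TV-V^TX\|^2+\|V^T\one\|^2$. We have
\[
\|\sT(V)\|^2\ge\|J\sT(V)J\|^2=8n\|JV\|^2+8\Tr\big((X^TV)^2\big),
\]
and $\Tr((X^TV)^2)\ge-\frac14\|X^TV-V^TX\|^2$. Therefore
\begin{equation}\label{eq:korn}
n\|V\|^2\le\tfrac18\|\sT(V)\|^2+G(V).
\end{equation}
Define
\[
\Phi(V)=\tfrac12\|E(V)-\Xi\|_A^2+\gamma\ip{\one\one^T}{E(V)}+\tfrac12G(V),\qquad S(V)=A\circ(E(V)-\Xi)+\gamma\one\one^T .
\]
By \eqref{eq:adj},
\begin{equation}\label{eq:grad}
\nabla\Phi(V)=4\cL(S(V))(X+V\Gamma)+\tfrac12\nabla G(V).
\end{equation}
Let $V^0=-\gamma V^*$, so that $G(V^0)=0$. We minimize $\Phi$ over the deterministic convex set
\[
{\cal B}=\{V:\ \|v_i-v_i^0\|\le\delta\ \text{ for all }i\}.
\]
From now on $\delta$ denotes this radius. It will be chosen in Step 3 and will be smaller than any required inverse polynomial constant. Until then, no implied constant depends on it.

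On ${\cal B}$ we have $\max_i\|v_i\|+\|E(V)\|_\infty\lesssim|\gamma|+\delta$ and $\|E(V)-E(V^0)\|_\infty\lesssim\delta$. For fixed $V$,
\begin{equation}\label{eq:mean}
\E S(V)=\gamma M+\sT(V-V^0)+\sQ(V,V)-\E\Xi .
\end{equation}
Lemma~\ref{lem:bern} gives $\|\cL(S(V^0)-\E S(V^0))\|_2\lesssim n\varepsilon(\sigma+|\gamma|)$. With \eqref{eq:adj} we obtain
\begin{equation}\label{eq:LS}
\|\cL(S(V^0))-\gamma\cL(M)\|_2\lesssim n\tau',\qquad
\sup_{V\in{\cal B}}\|\cL(S(V))-\gamma\cL(M)\|_2\lesssim n(\tau'+\delta).
\end{equation}

\paragraph{Step 2: strong convexity.}
The second derivative of $\Phi$ at $V\in{\cal B}$ in the direction $V'$ is
\[
\|\sT(V')+2\sQ(V,V')\|_A^2+2\ip{S(V)}{\sQ(V',V')}+G(V').
\]
By \eqref{eq:Q} and \eqref{eq:LS}, it is at least $\frac12\|\sT(V')\|_A^2+G(V')-O(\tau+\delta)\,n\|V'\|^2$. By \eqref{eq:tan} and \eqref{eq:korn}, this is $\gtrsim n\|V'\|^2$. So $\Phi$ has a unique minimizer $\wh V$ on ${\cal B}$. Since $\cL(M)X=0$, \eqref{eq:grad} and \eqref{eq:LS} give $\|\nabla\Phi(V^0)\|\lesssim n^{3/2}\tau'$. Hence
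\begin{equation}\label{eq:frob}
\|\wh V-V^0\|\lesssim\sqrt n\,\tau' .
\end{equation}

\paragraph{Step 3: the minimizer is interior.}
Fix $i$. Let $\Phi^{(i)}$ be the expectation of $\Phi$ over the variables $A_{ij},\xi_{ij}$, $j\ne i$. Let $V^{(i)}$ be a minimizer of $\Phi^{(i)}$ on ${\cal B}$, chosen as a measurable function of the remaining variables. For fixed $V$,
\[
\nabla\Phi(V)-\nabla\Phi^{(i)}(V)=2\sum_{j\ne i}\big(S(V)_{ij}-\E S(V)_{ij}\big)\nabla E_{ij}(V),
\]
and $\|\nabla E_{ij}(V)\|\lesssim1$ on ${\cal B}$. Apply Lemma~\ref{lem:bern} conditionally on $V^{(i)}$. At $V=V^{(i)}$, the sum has norm $O(n\varepsilon(\sigma+|\gamma|+\delta))$. Strong convexity of $\Phi$ and the variational inequalities for $\wh V$ and $V^{(i)}$ give
\[
n\|V^{(i)}-\wh V\|^2\lesssim\ip{\nabla\Phi(V^{(i)})-\nabla\Phi^{(i)}(V^{(i)})}{V^{(i)}-\wh V}.
\]
Therefore
\begin{equation}\label{eq:loo}
\|V^{(i)}-\wh V\|\lesssim\tau'+\varepsilon\delta .
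\end{equation}

Put $W=V^{(i)}-V^0$. The $i$-th row of $\nabla\Phi^{(i)}$ is obtained from \eqref{eq:grad} on replacing $S(V)$ by \eqref{eq:mean}. We have $\sum_jM_{ij}(x_i-x_j)=0$ and $\|M\|_\infty\lesssim1$. The $i$-th row of $\nabla G(V^{(i)})=\nabla G(W)$ is $O(\sqrt n\|W\|)$. Hence the $i$-th row of $\nabla\Phi^{(i)}(V^{(i)})$ equals
\begin{equation}\label{eq:row}
8\sum_j(x_i-x_j)(x_i-x_j)^Tw_i+O\big(\sqrt n\|W\|+nh+n(|\gamma|+\delta)^2\big).
\end{equation}
Its inner product with $w_i$ is nonpositive, because shrinking $w_i$ keeps us in ${\cal B}$. The sum of matrices in \eqref{eq:row} is $n(I+x_ix_i^T)\succeq nI$. So $\|w_i\|\lesssim\|W\|/\sqrt n+\tau'+\delta^2$. Combining this with \eqref{eq:frob} and \eqref{eq:loo}, we find a polynomial constant $C$ such that
\[
\|\wh v_i-v_i^0\|\le C(\tau'+\varepsilon\delta+\delta^2)\qquad\text{for all }i .
\]
Choose $\delta=4C\tau'$. For $C_1$ large enough, the right side is at most $\delta/2$. Thus $\wh V$ is interior, $\nabla\Phi(\wh V)=0$, and $\max_i\|\wh v_i\|\lesssim\tau$.

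\paragraph{Step 4: proof of (a)--(c).}
Put $\wh X=X+\wh V\Gamma$ and $\wh D=\oD+E(\wh V)$, so that $\wh S=S(\wh V)$. The derivative of $E$ at $\wh V$ vanishes in the directions $\one c^T$ and $\wh X\Theta$, for $\Theta$ skew-symmetric. Since $\nabla\Phi(\wh V)=0$, the derivative of $G$ vanishes in these directions too. Taking $c=\wh V^T\one$ gives $c=0$. Taking $\Theta=X^T\wh V-\wh V^TX$ then gives $\ip{\Theta}{X^T\wh X\Theta}=0$. As $X^T\wh X=n(I+O(\tau))$, we get $\Theta=0$.

Thus $G(\wh V)=0$, and \eqref{eq:grad} gives $\cL(\wh S)\wh X=0$. Now (a) follows from $\wh K=\wh X\Sigma\wh X^T\succeq\wh X\wh X^T$ and $\|\wh X-X\|\lesssim\sqrt n\,\tau$. Part (b) is \eqref{eq:LS}.

For (c), put $\widetilde U=[\one\ \ \wh X]$ and $\wh U=\widetilde U(\widetilde U^T\widetilde U/n)^{-1/2}$. Each row of $\wh U$ is within $O(\tau)$ of the corresponding row of $U$. Since $\sum_j|B_{ij}|\le3n$, the matrix $\wh U$ satisfies the hypotheses of Lemma~\ref{lem:rip}, with leverage $2\mu$ and accuracy $O(\varepsilon+\tau)$. Apply that lemma to $\wh D-D$.

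\paragraph{Step 5: proof of (d).}
The entrywise bound follows from $\max_i\|\wh v_i\|\lesssim\tau$. Let $\wh T=\sT(\wh V)$. Adding $\one c^T+X\Theta$ to $V'$ does not change $\sT(V')$. So every $T\in\cT$ equals $\sT(V')$ for some $V'$ with $G(V')=0$. By \eqref{eq:korn}, $\sqrt n\|V'\|\le\|T\|$ and $\sqrt n\|\wh V\|\le\|\wh T\|$.

Stationarity says that $\ip{\wh S}{T+2\sQ(\wh V,V')}=0$. Here $\wh S=A\circ(\wh T+\sQ(\wh V,\wh V))-R$ and $\|\cL(\wh S)\|_2\lesssim n\tau$. So \eqref{eq:Q} gives
\begin{equation}\label{eq:normal}
|\ip{\wh T}{T}_A-\ip RT|\lesssim\tau\|\wh T\|\,\|T\|\quad(T\in\cT),\qquad \|\wh D-\oD-\wh T\|\lesssim\tau\|\wh T\| .
\end{equation}
With \eqref{eq:tan} we obtain $\|\wh T-\PT R\|\lesssim(\sqrt\varepsilon+\tau)\|\wh T\|$. In particular $\|\wh T\|\le2\|\PT R\|$, and (d) follows. \qed

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:error}}

Let $\omega=1$. By \eqref{eq:window}, $\varepsilon\le1/C_0$, $|\gamma|\le\alpha$, $\tau\le2/C_0$ and $\tau'\le3\alpha/C_0$. Let ${\cal E}$ and $\wh D$ be given by Proposition~\ref{prop:cand}, and let $\wh P$ project onto the range of $\wh K$. Put
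\begin{equation}\label{eq:Zhat}
\wh Z=\cL(\wh S)+n\beta(J-\wh P).
\end{equation}
By (a), $\wh Z$ annihilates $\one$ and the range of $\wh K$. Let $z$ be a unit vector orthogonal to both. By (a) and \eqref{eq:max}, the number $s=z^T\cL(M)z/n$ lies in $[1/(2\mu),1]$. By (b), for $C_0$ large enough,
\begin{equation}\label{eq:strict}
\frac{z^T\wh Zz}{n}\ge\gamma s+\beta-O(\tau')=\alpha s+\beta(1-s)-O(\tau')\ge\frac{\alpha}{4\mu}.
\end{equation}
So \eqref{eq:kkt} holds, and $\wh D$ is critical. Proposition~\ref{prop:contract}, with $\kappa=1/2$ and $\lambda_r(\wh K)\ge n/2$, gives (i) and the rate in (ii). Statement (iii) follows from (i) and \eqref{eq:restricted}.

Let $Z^t$ be the matrix in \eqref{eq:kkt} for $D^t$ and $P^{t-1}$, where $t\ge2+\log n$. By \eqref{eq:adj}, the Cauchy--Schwarz inequality, (c) and \eqref{eq:DK},
\[
\|Z^t-\wh Z\|_2\le2\sqrt{2n}\,\|D^t-\wh D\|_A+n\beta\|P^{t-1}-\wh P\|\lesssim n^{3/2}(4\beta)^t\lesssim n\alpha/C_0 .
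\]
By \eqref{eq:strict}, $Z^t$ is positive definite on a subspace of $\one^\perp$ of codimension $r$. Since $Z^tK^t=0$, the rank of $K^t$ is at most $r$. It is at least $r$ because $\|K^t-\wh K\|<\lambda_r(\wh K)$. This proves Theorem~\ref{thm:main}.

The entrywise bound of Theorem~\ref{thm:error} is part of (d). Also by (d), $\|\wh D-\oD\|^2\le2\|\PT R\|^2$ on ${\cal E}$. For $T\in\cT$ of unit norm, $\ip RT$ has variance at most $4\sum_{i<j}T_{ij}^2\sigma^2/p=2\sigma^2/p$. Summing over an orthonormal basis of $\cT$ gives
\[
\E\|\PT R\|^2\le\frac{2\sigma^2rn}{p}+\|\E R\|^2\le n^2\Big(\frac{\sigma^2rn}{m}+(h+|\gamma|)^2\Big).
\]
This proves Theorem~\ref{thm:error}. \qed

\section{Proof of Theorem~\ref{thm:sharp}}

All estimates below hold with probability tending to one. We use the matrix $\wh D$ and the notation of Appendix~\ref{app:cand}, and we put $\wh E=\wh D-\oD$.

\paragraph{Proof of (i).}
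Let $D$ be a critical point of dimension at most $r$, with leading projector $P$. Raising both $\alpha$ and $\beta$ by $s>0$ adds to $F_P$ a nonnegative function that vanishes at $D$. So $D$ stays critical. For $s=1/(2C_0)$ the new parameters satisfy \eqref{eq:window}, and $\gamma$ is unchanged. Hence $D=\wh D$.

It follows that the model is exact if and only if the matrix $\wh Z$ in \eqref{eq:Zhat} is positive semidefinite. In that case Proposition~\ref{prop:contract} gives uniqueness and convergence, since $\beta\to0$.

Given $A$, the matrix $\PT(A\circ\Xi)$ is a centered Gaussian element of $\cT$. Its variance in a unit direction $T$ is $2\sigma^2\|T\|_A^2/p$, which is $(1+o(1))2\sigma^2/p$ by \eqref{eq:tan}. Its squared norm is therefore $(1+o(1))2\sigma^2rn/p$, and it is asymptotically orthogonal to $N$. Since $\PT R=\PT(A\circ\Xi)-\gamma N$, Proposition~\ref{prop:cand}(d) gives \eqref{eq:risk}.

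We record three estimates for later use:
\begin{equation}\label{eq:three}
\|\wh E+\gamma N\|=o(n\tau),\qquad \|B\circ\wh E\|_2=o(n\tau),\qquad \|A\circ\Xi\|_2=o(n\theta).
\end{equation}
The first follows from the preceding paragraph, because $\sigma\sqrt{n/p}=n\theta/\sqrt{2\log n}$. For the second, $\wh E$ is a sum of $O(1)$ matrices $fg^T$ with $\|f\|_\infty\|g\|_\infty\lesssim\tau$, and $\|B\circ fg^T\|_2\le\|f\|_\infty\|g\|_\infty\|B\|_2$.

For the third we use \cite[Theorem 1.1]{BvH}. It bounds the expected norm of a symmetric matrix with independent $N(0,s_{ij}^2)$ entries by an absolute constant times $\max_i(\sum_js_{ij}^2)^{1/2}+\max_{i,j}s_{ij}\sqrt{\log n}$. Given $A$, this is $O(\sigma\sqrt{n/p})$ for $A\circ\Xi$. Markov's inequality finishes the proof of \eqref{eq:three}.

\paragraph{The smallest eigenvalue of $\cL(\wh S)$.}
We claim that if $|\gamma|\le\theta$, then
\begin{equation}\label{eq:edge}
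\lambda_{\min}(\cL(\wh S))=-\frac{n\theta}{\sqrt{1+\ell^2}}+O(n|\gamma|)+o(n\theta).
\end{equation}
Call a term \emph{negligible} if it is $O(n|\gamma|)+o(n\theta)$, uniformly in $i$. By \eqref{eq:three}, $\|\wh S\|_2$ is negligible. So it suffices to find the minimum of the row sums $s_i=\sum_j\wh S_{ij}$.

Let $C$ be either $B$ or $A\circ\Xi/\sigma$. Then
\begin{equation}\label{eq:dec}
\max_i\Big\|\sum_jC_{ij}\,u_j\otimes u_j\otimes\wh v_j\Big\|\lesssim n\varepsilon\theta .
\end{equation}
Indeed, with $V^{(i)}$ in place of $\wh V$ this is Lemma~\ref{lem:bern}; the term $j=i$ is $O(\theta)$. By \eqref{eq:loo}, the replacement costs $O(\|C\|_2\|V^{(i)}-\wh V\|)=O(n\varepsilon\theta)$. The first coordinate of $u_j$ is $1$, so \eqref{eq:dec} also bounds the sums with fewer factors $u_j$.

The identity $\cL(\wh S)\widetilde U=0$ says that $s_i\widetilde u_i=\sum_j\wh S_{ij}\widetilde u_j$. Take the inner product with $u_i$. We have $|s_i|\lesssim n\theta$ by Proposition~\ref{prop:cand}(b), and $\|\sum_j\wh S_{ij}\wh v_j\|\lesssim n\theta^2$ by \eqref{eq:dec}. Hence
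\[
s_i\|u_i\|^2=\sum_j(1+B_{ij})\wh T_{ij}\ip{u_i}{u_j}-\sum_jA_{ij}\xi_{ij}\ip{u_i}{u_j}+\gamma n+O(n\theta^2).
\]
In the first sum, the part containing $B_{ij}$ is $O(n\varepsilon\theta)$. This follows from \eqref{eq:design} for the terms in $\wh v_i$, and from \eqref{eq:dec} for the terms in $\wh v_j$. The other part is $n(\wh T\Pi)_{ii}$. Since $\wh T=\wh T\Pi+\Pi\wh T-\Pi\wh T\Pi$ is hollow, this equals $\frac n2(\Pi\wh T\Pi)_{ii}$. Its modulus is at most $\mu\|\wh T\|/2$, which is negligible by \eqref{eq:normal} and \eqref{eq:three}. Up to negligible terms, therefore,
\[
s_i=-ng_i,\qquad g_i=\frac1{n\|u_i\|^2}\sum_jA_{ij}\xi_{ij}\ip{u_i}{u_j}.
\]

Given $A$, the $g_i$ are jointly Gaussian and centered. By \eqref{eq:design}, their variances are $(1+o(1))\sigma^2/(np\|u_i\|^2)$. Two of them share at most one noise variable, so their correlations are $O(1/(np))=o(1)$. A union bound gives $\max_ig_i\le(1+o(1))\theta/\sqrt{1+\ell^2}$.

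For the lower bound fix $t>\ell$, and keep the indices with $\|x_i\|\le t$. There are at least a constant times $n$ of them. Compare the standardized $g_i$ with an equicorrelated Gaussian family by Slepian's inequality. This gives $\max_ig_i\ge(1-o(1))\theta/\sqrt{1+t^2}$. Letting $t\downarrow\ell$ proves \eqref{eq:edge}.

\paragraph{Proof of (ii) and (iii).}
The matrix $\cL(\wh S)$ annihilates $\one$ and the range of $\wh P$. So the model is exact if and only if $n\beta\ge-\lambda_{\min}(\cL(\wh S))$. With \eqref{eq:edge}, this proves (ii). It also proves (iii) when $|\alpha|\le c_0\theta$ and $c_0$ is small, since then $|\gamma|\le c_0\theta$ and $\beta\le2c_0\theta$.

After passing to subsequences, the remaining case is $\beta=0$ and $\gamma=\alpha<-c_0\theta$. Here $\tau=O(|\gamma|)$, and \eqref{eq:three} gives
\[
\Tr\cL(\wh S)=\one^T(\wh E+B\circ\wh E-A\circ\Xi)\one+\gamma n(n-1)=\gamma n^2(1-\chi+o(1)).
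\]
This is negative by \eqref{eq:max}, so the model is not exact. \qed

\section{Proofs of Lemma~\ref{lem:patch} and Theorem~\ref{thm:local}}

\paragraph{Proof of Lemma~\ref{lem:patch}.}
A subscript $s$ denotes restriction to $I_s$, and $\Pi_s$ is the projector onto $\range(U_s)$. Suppose that a vector or matrix $z$ satisfies $\|z_s-U_sc_s\|\le e_s$ for all $s$. If $I_s\cap I_t$ is solid, then $\sqrt{n/\Lambda}\,\|c_s-c_t\|\le e_s+e_t$. Every clique is linked to $I_1$ by at most $L$ such overlaps. Hence
\begin{equation}\label{eq:chain}
\|z-Uc_1\|\lesssim\sum_se_s .
\end{equation}
In particular, $z^T(I-\Pi)z\lesssim\sum_sz_s^T(I-\Pi_s)z_s$ for all $z\in\R^n$.

Write $\Delta=T+W$ as in \eqref{eq:split}, with $T=UV^T+VU^T$. Since $W\succeq0$, $\ip{I-\Pi_s}{T_s}=0$ and $\Tr\Delta_s=0$,
\[
\|W\|\le\ip{I-\Pi}{W}\lesssim\sum_s\ip{I-\Pi_s}{W_s}=-\sum_s\ip{\Pi_s}{\Delta_s}\lesssim\|\Delta\|_A .
\]
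The last step uses that each $I_s$ is a clique. It follows that $\|T_s\|\lesssim\|\Delta\|_A$.

The map $V'\mapsto U_sV'^T+V'U_s^T$ sends both $V_s$ and $(I-\frac12\Pi_s)T_sU_s(U_s^TU_s)^{-1}$ to $T_s$. Its kernel consists of the matrices $U_s\Theta$ with $\Theta$ skew-symmetric. So there are skew-symmetric $\Theta_s$ with $\|V_s-U_s\Theta_s\|\le\sqrt{\Lambda/n}\,\|T_s\|$. By \eqref{eq:chain},
\[
\|T\|\le2\sqrt n\,\|V-U\Theta_1\|\lesssim\|\Delta\|_A .
\]
Adding the bounds for $T$ and $W$ proves the lemma. \qed

\paragraph{Proof of Theorem~\ref{thm:local}.}
Let $\omega=1$. We run the argument of Appendix~\ref{app:cand} with $\gamma=0$, $V^0=0$ and $\tau=\tau'=\theta$. The row sums of $A$ are at most $n$. Lemma~\ref{lem:bern} remains valid for a fixed adjacency matrix with $p=1$, since the same moment bound holds. There are four changes.

First, Step 2 uses Lemma~\ref{lem:patch} in place of \eqref{eq:tan}.

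Second, $S(V)-\E S(V)=-A\circ(\Xi-\E\Xi)$ no longer depends on $V$. The term $\varepsilon\delta$ therefore disappears from Step 3, and $\varepsilon$ need not be small.

Third, the right side of \eqref{eq:mean} is multiplied entrywise by $A$. The sum of matrices in \eqref{eq:row} becomes $\sum_jA_{ij}(x_i-x_j)(x_i-x_j)^T$. It is at least $(n/\Lambda)I$, because $i$ lies in a solid clique and $\ip{x_i-x_j}{w}=\ip{u_j}{(\ip{x_i}{w},-w)}$.

Fourth, the rows of $\wh U$ in Step 4 are within $O(\theta)$ of those of $U$. So the graph is $2\Lambda$-patched for $\wh U$, and Lemma~\ref{lem:patch} replaces (c) by the bound $\|D-\wh D\|\lesssim\|D-\wh D\|_A$ for all EDMs $D$.

We obtain an EDM $\wh D$ of dimension $r$ that satisfies (a), \eqref{eq:normal}, $\|\cL(\wh S)\|_2\lesssim n\theta$ and $\|\wh D-\oD\|_\infty\lesssim\theta$. Since $\beta\ge C_0\theta$, the matrix \eqref{eq:Zhat} is positive semidefinite, and $\wh D$ is critical. Since $\beta\le1/C_0$, Proposition~\ref{prop:contract} gives uniqueness, global optimality and the rate of convergence. The statement on the squared stress follows from \eqref{eq:restricted}.

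For $T\in\cT$ we have $\ip RT=\ip{T^\circ}{T}_A$. Take $T=\wh T-T^\circ$ in \eqref{eq:normal} and apply Lemma~\ref{lem:patch}. This gives
\[
\|\wh D-\oD-T^\circ\|\lesssim\theta\|T^\circ\|\lesssim\theta\|T^\circ\|_A .
\]
Hence $\|\wh D-\oD\|_A^2\le2\|T^\circ\|_A^2$ on ${\cal E}$. On $\Omega_0$, the matrix $T^\circ$ is the orthogonal projection of $\Xi$ onto a fixed subspace of dimension at most $rn$. So $\E\sum_{\Omega_0}(T^\circ_{ij})^2\le\sigma^2rn+h^2|\Omega_0|$, which gives the last bound. \qed

\end{document}
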